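# How much data does a generalisation certificate cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Setting aside $m$ of $n$ data points yields a test bound with a deviation of order $m^{-1/2}$. We determine how far any valid certificate can improve on this when the learning algorithm is arbitrary. For the squared loss the optimal deviation is of order $1/m+1/\sqrt n$, and the upper bound extends to all bounded exp-concave losses. Giving up $\sqrt n$ points therefore buys the accuracy of a test set of size $n$, with no stability or complexity assumption. For the classification error, no certificate improves on the test bound by more than a constant factor in the worst case. The main tool is a PAC-Bayes bound whose posterior chooses which points to hold out. It turns leave-one-out errors into a certificate that is always valid, and that is tight whenever leave-one-out is accurate for the distribution at hand.

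## 1 Introduction

The usual way to guarantee the performance of a predictor is to keep $m$ of the $n$ available points out of training and to evaluate the predictor on them (Langford, 2005). This *test bound* holds for every algorithm and every distribution. Unless the loss has small variance, its deviation is of order $m^{-1/2}$. Reaching the accuracy $n^{-1/2}$ thus requires giving up a constant fraction of the data.

*Self-certified* learning aims to avoid this sacrifice (Freund, 1998). Its best known successes use PAC-Bayes bounds with a prior trained on part of the sample (Ambroladze et al., 2006; Pérez-Ortiz et al., 2021). Their advantage over test bounds is in doubt, however (Foong et al., 2021). Picard-Weibel et al. (2025) proved that standard PAC-Bayes bounds are tight only if the prior already gives enough mass to good predictors. They also observed that, in thirteen of fourteen published experiments, simply testing the prior mean gives the better guarantee. Is this a defect of the known bounds, or is the test set impossible to beat?

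Existing results do not settle this question.

- For arbitrary algorithms, the known guarantees for cross-validation and progressive validation have the same order $m^{-1/2}$ as a single test set (Blum et al., 1999; Cornec, 2010).
- Faster rates hold for stable algorithms (Rogers and Wagner, 1978; Bousquet and Elisseeff, 2002; Kale et al., 2011; Feldman and Vondrák, 2019). These bounds are valid only under a stability assumption, which in general cannot be checked from the sample (Kim and Barber, 2023).
- Some successful learners have a risk that cannot be estimated from their training set (Gastpar et al., 2024). This does not say what happens if we may modify the learner and use $m$ further points.

We give the answer for all $n$ and $m$, and it depends on the loss. For a curved loss, *every* algorithm trained on $n-m$ points can be turned into a self-certifying one on $n$ points. The resulting certificate exceeds the risk level of the original algorithm by $O(1/m+1/\sqrt n)$ on average. Thus $m$ extra points do the work of a test set of size $\min(m^2,n)$, and for the squared loss this is optimal. For the classification error, the order $m^{-1/2}$ is optimal among all certificates.

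The upper bound rests on a simple procedure. Compute the leave-one-out error, delete one point at random while *favouring the points that were predicted well*, and repeat $m$ times. An average of these leave-one-out errors is a valid certificate with deviation $2\log(1/\delta)/m$, for any algorithm and any bounded loss.

**Structure.** Section 2 fixes the setting. Section 3 defines the price of a certificate and states the main theorem. Section 4 constructs the certificates, and Section 5 gives the lower bounds. Section 6 draws consequences for PAC-Bayes, and Section 7 discusses limitations. The longer proofs are in the appendix.

## 2 Notation and setting

**Notation.** We write $\pi[f]$ for the mean of $f$ under a probability measure $\pi$, and $\mathrm{Var}_\pi f$ for its variance. For a random variable $X$, we set $X_+=\max(X,0)$ and $\|X\|_2=(\mathbb E X^2)^{1/2}$. All maps are assumed measurable. The confidence parameter is $\delta\in(0,1)$, and $\Lambda=1+\log(1/\delta)$.

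**Setting.** The points $z_1,z_2,\dots\in\mathcal Z$ are i.i.d. with unknown law $P$, and $s_t=(z_1,\dots,z_t)$. We are given a predictor space $\Gamma$ and a loss $\ell:\Gamma\times\mathcal Z\to[0,1]$. A *posterior* is a probability measure $\pi$ on $\Gamma$, and we identify a predictor with its Dirac mass. We put $\ell(\pi,z)=\pi[\ell(\cdot,z)]$. The population risk is $\tilde R(\pi)=P[\ell(\pi,\cdot)]$.

Our two main examples have $z=(x,y)$. They are the *classification error* $\mathbf 1\{\gamma(x)\ne y\}$ with binary labels, and the *squared loss* $(\gamma(x)-y)^2$ with labels and predictions in $[0,1]$. In both, $\Gamma$ contains all measurable predictors. The following assumption is used only where stated.

**Assumption 1 (curvature).** There is $c\in(0,1]$ such that every finitely supported posterior $\mu$ can be *merged* into a predictor $\gamma_\mu$ satisfying
$$\ell(\gamma_\mu,z)\le \ell(\mu,z)-c\,\mathrm{Var}_\mu\,\ell(\cdot,z)\qquad\text{for all }z.$$

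For the squared loss, averaging the predictions gives $c=1/4$. More generally, suppose that $\Gamma$ is convex and $e^{-\alpha\ell(\cdot,z)}$ is concave for some $\alpha\in(0,1]$. Then averaging gives $c=\alpha/4$. This follows from $e^{-x}\ge1-x+x^2/3$ on $[-1,1]$ and $\log(1+x)\ge3x/4$ on $[0,1/12]$. It covers the rescaled logarithmic loss with predicted probabilities bounded away from zero.

## 3 The price of a certificate

We want to compare the test bound with every possible competitor, so we impose nothing but validity.

**Definition 1.** A *self-certifying learner* is a possibly randomised map from $s_n$ to a posterior $\pi$ and a number $B$ such that
$$\mathbb P\big(\tilde R(\pi)\le B\big)\ge1-\delta\qquad\text{for every }P.$$
Its *value* is $\mathcal V(P)=\mathbb E\max\{B,\tilde R(\pi)\}$.

The value is the mean certificate, except that a false certificate is charged the true risk. Without this convention, one could lower the mean by announcing $B=0$ with small probability.

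The benchmark is an arbitrary algorithm $A:\mathcal Z^k\to\Gamma$, which comes with no certificate. Randomised algorithms are included by attaching a random seed to each point. With $X=\tilde R(A(s_k))$, the *risk level* of $A$ is
$$\varepsilon^+(A,P)=\mathbb E X+\|(X-\mathbb E X)_+\|_2 .$$
This exceeds the mean risk by at most the standard deviation of the population risk across training sets. Moreover, if $X\le a$ with probability at least $1-\beta$, then $\varepsilon^+\le a+2\sqrt\beta$. Hence any high-probability guarantee on $A$ bounds its risk level.

**Definition 2.** The *price of a certificate* is
$$\Delta(n,m,\delta)=\sup_A\ \inf_{(\pi,B)}\ \sup_P\ \big\{\mathcal V(P)-\varepsilon^+(A,P)\big\}.$$
The first supremum is over input spaces and algorithms trained on $n-m$ points. The infimum is over self-certifying learners on $n$ points.

**Theorem 1.** *Fix $\delta\le1/16$. For all $1\le m<n$, up to factors depending only on $\delta$,*
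$$\Delta(n,m,\delta)\asymp\begin{cases}\dfrac1m+\dfrac1{\sqrt n}&\text{for the squared loss,}\\[2ex]\dfrac1{\sqrt m}&\text{for the classification error.}\end{cases}$$

*Proof.* Hoeffding's test bound has value at most $\mathbb E X+\sqrt{\log(1/\delta)/(2m)}+1/(2\sqrt m)$. This is the upper bound for classification. The upper bound for the squared loss is Theorem 4, and both lower bounds are in Theorem 5. ∎

## 4 Certificates from leave-one-out errors

We first construct a certificate that is always valid. We then show that it is tight when leave-one-out is accurate. Finally, we show that curvature removes this last condition.

### 4.1 Peeling the sample

A *rule* assigns a posterior $\rho_S$ to each sample $S$, regardless of the order of its points. Any algorithm defined for all sample sizes gives a rule, by averaging over orderings. For $S=\{z_1,\dots,z_t\}$, let $S\setminus i$ be the sample without its $i$-th point, and write
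$$\ell_i(S)=\ell(\rho_{S\setminus i},z_i),\qquad R(S)=\frac1t\sum_{i=1}^t\ell_i(S),\qquad L(S)=\tilde R(\rho_S).$$
Thus $R$ is the leave-one-out error. By itself it certifies nothing, since it can miss the risk by a constant with constant probability (see Kearns and Ron, 1999).

*Peeling* starts from $S_0=s_n$. For $j=1,\dots,m$, it obtains $S_j$ from $S=S_{j-1}$ by deleting point $i$ with probability
$$\frac{2-\ell_i(S)}{|S|\,(2-R(S))}.\tag{1}$$
Put $R_j=R(S_{j-1})$ and $L_j=L(S_j)$. Let $w_1,\dots,w_m$ be proportional to $1/(2-R_j)$ and sum to one, so that $w_j\le2/m$. The output is
$$\pi_m=\sum_{j=1}^m w_j\,\rho_{S_j},\qquad B_m=\sum_{j=1}^m w_jR_j+\frac{2\log(1/\delta)}{m}.\tag{2}$$

The peeled samples are not i.i.d., but an explicit weight restores their law. Let
$$W_j=\prod_{i=1}^j\frac{2-R_i}{2-L_i},\qquad W_0=1.$$

**Lemma 1.** *For every symmetric $\varphi\ge0$ and $0\le j\le m$, we have $\mathbb E[W_j\,\varphi(S_j)]=\mathbb E\,\varphi(s_{n-j})$.*

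*Proof.* The case $j=0$ is trivial. For $j\ge1$, put $t=n-j+1$. Averaging over the last deletion cancels the factor $2-R_j$. This gives $\mathbb E[W_j\varphi(S_j)]=\mathbb E[W_{j-1}\psi(S_{j-1})]$, where
$$\psi(S)=\frac1t\sum_{i=1}^t\frac{2-\ell_i(S)}{2-L(S\setminus i)}\,\varphi(S\setminus i).$$
The function $\psi$ is symmetric, so by induction the expectation equals $\mathbb E\,\psi(s_t)$. In an i.i.d. sample, $\ell_i(S)$ has conditional mean $L(S\setminus i)$ given the other points. Hence $\mathbb E\,\psi(s_t)=\mathbb E\,\varphi(s_{t-1})$. ∎

We will use Markov's inequality in the following form. If $a>0$ and $\mathbb E e^{aY}\le1$, then $Y'=Y-\log(1/\delta)/a$ satisfies $\mathbb P(Y'>x)\le\delta e^{-ax}$. In particular,
$$\mathbb P(Y'>0)\le\delta,\qquad \mathbb E\,Y'_+\le\delta/a.\tag{3}$$

**Theorem 2.** *For every rule, every $P$ and every $1\le m<n$,*
$$\mathbb P\big(\tilde R(\pi_m)>B_m\big)\le\delta,\qquad \mathbb E\big(\tilde R(\pi_m)-B_m\big)_+\le2\delta/m.$$

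*Proof.* Let $H=\sum_j1/(2-R_j)\ge m/2$. Since $\log x\ge1-1/x$,
$$\log W_m\ge\sum_j\frac{L_j-R_j}{2-R_j}=H\Big(\tilde R(\pi_m)-\sum_jw_jR_j\Big).$$
Hence $\tilde R(\pi_m)-\sum_jw_jR_j\le\frac2m(\log W_m)_+$. Lemma 1 gives $\mathbb EW_m=1$, so we may apply (3) with $Y=\frac2m\log W_m$ and $a=m/2$. ∎

### 4.2 Tightness

Deleting the easy points could inflate the later leave-one-out errors, or damage the predictors. Neither happens if leave-one-out is accurate on *ordinary i.i.d. samples* from $P$. We measure this accuracy by
$$d=\max_{n-m<t\le n}\big\|R(s_t)-L(s_{t-1})\big\|_2 .$$
Let $\eta_j=|R_j-L_j|$, and let $\mathcal E_j$ be the event $\{\eta_1+\dots+\eta_j\le1\}$.

**Theorem 3.** *For every rule and every $P$:*

1. *on $\mathcal E_m$, we have $B_m\le\tilde R(\pi_m)+2\Lambda/m$;*
2. *$\mathbb E[\mathbf 1_{\mathcal E_j}\varphi(S_j)]\le e\,\mathbb E\,\varphi(s_{n-j})$ for all $j\le m$ and all symmetric $\varphi\ge0$;*
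3. *$\mathbb P(\mathcal E_m)\ge1-6m^2d^2$.*

*Proof.* The first claim follows from $w_j\le2/m$. The logarithm is $1$-Lipschitz on $[1,2]$, so $W_j\ge1/e$ on $\mathcal E_j$. Lemma 1 then gives the second claim.

For the third, note that each probability in (1) is at most $2/|S|$. Apply the second claim at step $j-1$ to $\varphi(S)=\frac2{|S|}\sum_i(R(S)-L(S\setminus i))^2$. This gives $\mathbb E[\mathbf 1_{\mathcal E_{j-1}}\eta_j^2]\le2e\,d^2$. If $\mathcal E_m$ fails, summing up to the first failure shows that $\sum_j\mathbf 1_{\mathcal E_{j-1}}\eta_j>1$. By the Markov and Cauchy–Schwarz inequalities, this has probability at most $2e\,m^2d^2$. ∎

Take $m$ to be a small multiple of $1/d$. With probability close to one, the certificate is then within $O(\Lambda d)$ of the true risk. By the second claim, any failure that is rare for the rule remains rare on that event. The quantity $d$ affects only tightness: if we misjudge it, the certificate is still valid.

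Stability on average is enough to make $d$ small. Put $\beta_t=\|\ell(\rho_{s_t},z)-\ell(\rho_{s_{t-1}},z)\|_2$, where $z$ is an independent point. The next lemma is a version of a classical computation (Rogers and Wagner, 1978; Kale et al., 2011), proved in Appendix A.1.

**Lemma 2.** $\ \|R(s_t)-L(s_{t-1})\|_2\le\frac1{2\sqrt t}+\beta_{t-1}+2\beta_t$.

### 4.3 Arbitrary algorithms under a curved loss

Any algorithm becomes somewhat stable when averaged over subsamples (Soloff et al., 2024). With subsamples of size $n-m$, one obtains $\beta_t\lesssim\sqrt{V/m}$, where $V$ is the variance of the loss across subsamples. In the worst case this only recovers the rate of the test bound.

Under Assumption 1, however, merging the subsample predictors *lowers* the risk by $cV$. Since $\sqrt{V/m}\le cV+1/(cm)$, an unstable algorithm gains from merging what it loses in certification. Appendix A.2 turns this observation into the following theorem.

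**Theorem 4.** *Under Assumption 1, there is a constant $C$, depending only on $c$, with the following property. For all $1\le m<n$, all $\delta\in(0,1)$ and every algorithm $A$ trained on $n-m$ points, there is a self-certifying learner on $n$ points such that, for every $P$,*
$$\mathcal V(P)\le\varepsilon^+(A,P)+C\Big(\frac{\Lambda^2}m+\frac\Lambda{\sqrt n}\Big).$$
*It uses $A$ only as a black box and outputs a single predictor.*

This construction trains $A$ on all subsamples. If the learning curve is regular, a few trainings suffice, at the cost of a logarithm. The comparison can then be made with the plain mean risk. The proof is in Appendix A.3.

**Proposition 1.** *Under Assumption 1, let $A$ be defined for all sample sizes, and put $\varepsilon_t=\mathbb E\tilde R(A(s_t))$. For $1\le m\le n/4$, there is a self-certifying learner that calls $A$ at most $\log_2n$ times and has the following property. Whenever $\tau\ge0$ and $\varepsilon_{n-h}\le\varepsilon_n+\tau h$ for all $0\le h\le n/2$,*
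$$\mathcal V(P)\le\varepsilon_n+C\Big(\tau m\log n+\frac\Lambda m+\sqrt{\frac\Lambda n}\Big),$$
*where $C$ depends only on $c$.*

For a learning curve of slope $\tau\asymp1/n$, a train–test split pays $\min_m(m/n+m^{-1/2})\asymp n^{-1/3}$. Proposition 1 pays $O(\sqrt{\log(n)/n})$. If the risk level has this slope, Theorem 4 with $m\asymp\sqrt n$ pays $O(n^{-1/2})$. That is the order obtained by training on all the data and then testing on $n$ fresh points.

## 5 Learning without evidence

An algorithm can learn from a sample that is hard to distinguish from pure noise, even after $m$ more points are added. Every valid certificate must then be vacuous. This gives the lower bounds, which are proved in Appendix A.4.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, for all $\delta\le1/16$ and $1\le m<n$,*
$$\Delta(n,m,\delta)\ge c_0\min\Big\{1,\sqrt{\frac{\log(1/\delta)}m}\Big\}$$
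*for the classification error, and*
$$\Delta(n,m,\delta)\ge c_0\min\Big\{1,\frac{\log(1/\delta)}m+\sqrt{\frac{\log(1/\delta)}n}\Big\}$$
*for the squared loss. Finite input spaces suffice for both.*

The hard tasks have rare and weak features, as in Ingster (1997) and Donoho and Jin (2008). We tune them so that the evidence against pure noise grows by a constant factor every $m$ points. The evidence carried by the whole sample is then comparable with that carried by its last $m$ points.

The learner finds a signal of size $m^{-1/2}$. Such a signal improves the classification error at first order and the squared loss at second order. This accounts for the two rates.

The classification bound is not tied to risks near $1/2$. For $r\in(0,1/2)$, add to the input a coordinate that reveals the label with probability $1-2r$. The likelihood ratios are unchanged, the risks move to about $r$, and the gap is multiplied by $2r$.

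## 6 Implications for PAC-Bayes

The experiments examined by Picard-Weibel et al. (2025) all concern the classification error. For this loss, Theorem 5 shows that no better inequality can give a uniform gain of more than a constant factor. It covers every PAC-Bayes bound with any data-dependent prior, as well as bounds based on compression or cross-validation. A larger gain requires some property of the task or of the algorithm. Theorem 3 shows that accuracy of leave-one-out is such a property, and that it need not be verified.

Theorem 2 is itself a single-draw PAC-Bayes bound in the sense of Blanchard and Fleuret (2007) and Catoni (2007). As in Laviolette and Marchand (2007), the prior lives on sample indices. It is uniform over the sequences $(i_1,\dots,i_m)$ of held-out points, and the posterior is given by (1).

For a fixed sequence, write $\ell_{(j)}=\ell_{i_j}(S_{j-1})$. The product $\prod_j(2-\ell_{(j)})/(2-L_j)$ has mean one, as in test bounds obtained by betting (Waudby-Smith and Ramdas, 2024). Averages of such products over subsets appear in Vovk and Wang (2021). The density of our posterior with respect to the prior is $\prod_j(2-\ell_{(j)})/(2-R_j)$. The ratio of the two products is $W_m$, and *the held-out losses cancel*.

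The complexity term therefore removes the sampling noise of the test set, which is the source of the rate $m^{-1/2}$. Picard-Weibel et al. (2025) argue that a posterior that stays close to its prior adds little to a test bound. Here the posterior typically moves by a divergence of order $m$, and this movement produces the gain.

## 7 Conclusion

For arbitrary algorithms, the test bound has the optimal order in classification. Under a curved loss it can be improved quadratically, down to the accuracy of a test set as large as the whole sample.

These results have several limitations. The certified predictor is an ensemble built from $A$. Theorem 4 bounds the certificate on average, and its constants are not optimised. We do not know whether its $\Lambda^2$ can be reduced to $\Lambda$. Its proof allows the deviation term in $\varepsilon^+$ to be multiplied by any fixed positive number, at the cost of a larger $C$, but we do not know whether that term can be removed. Finally, peeling needs $m$ rounds of leave-one-out, so only Proposition 1 is within reach for models that are expensive to train.

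## A Proofs

### A.1 Proof of Lemma 2

Let $S=s_t$ and $\zeta_i=\ell_i(S)-L(S\setminus i)$. Given all the points but $z_i$, the variable $\zeta_i$ has mean zero and variance at most $1/4$.

For $i=1,2$, define $\zeta_i'$ in the same way, with the rule trained on $S\setminus\{1,2\}$. Then $\zeta_1'$ does not depend on $z_2$, and $\zeta_2'$ does not depend on $z_1$. Hence $\zeta_1'\zeta_2$, $\zeta_1\zeta_2'$ and $\zeta_1'\zeta_2'$ all have mean zero, and
$$\mathbb E\,\zeta_1\zeta_2=\mathbb E\,(\zeta_1-\zeta_1')(\zeta_2-\zeta_2')\le\beta_{t-1}^2 .$$
The last step uses Cauchy–Schwarz and the fact that conditional centring does not increase the $L^2$ norm. Therefore $\|\frac1t\sum_i\zeta_i\|_2^2\le\frac1{4t}+\beta_{t-1}^2$.

Finally,
$$R(S)-L(s_{t-1})=\frac1t\sum_i\zeta_i+\frac1t\sum_i\big(L(S\setminus i)-L(S\setminus t)\big).$$
Each $L(S\setminus i)$ is within $\beta_t$ of $L(S)$ in $L^2$, by Jensen's inequality. So the last sum contributes at most $2\beta_t$. ∎

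### A.2 Proof of Theorem 4

We need a standard inequality for transferring a certificate from one predictor to another. For such transfers, see Mhammedi et al. (2019), Wu et al. (2024) and Bazinet et al. (2026).

**Lemma 3.** *Fix $D:\mathcal Z\to[-1,1]$ and $\kappa\in(0,1/2]$. Let $U$ be the average of $D+\kappa D^2$ over $q$ independent points with law $P$. Then $\mathbb E\exp\big(\kappa q(P[D]-U)\big)\le1$.*

*Proof.* For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$. Hence $P[e^{-\kappa D-\kappa^2D^2}]\le1-\kappa P[D]\le e^{-\kappa P[D]}$. Multiply over the $q$ points. ∎

If $m<4$, the certificate $B=1$ proves the theorem. Otherwise, put $k=n-m$ and $q=\lfloor m/4\rfloor\ge m/8$. Let $M$ be the largest power of two not exceeding $\min(q,\sqrt n)$. Write
$$\varepsilon=\mathbb E\tilde R(A(s_k)),\qquad\sigma=\big\|(\tilde R(A(s_k))-\varepsilon)_+\big\|_2 .$$
Let $\lambda\in(0,1/2]$ be an absolute constant, fixed in Step 3, and put $\kappa=c\lambda/8$. Constants $C$ depend only on $c$ and may change from line to line.

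**Step 1: the procedure and its validity.** Let $S_0$ consist of the first $k+3q$ points, and keep the next $q$ points in reserve. For $|S|\ge k$, let $\rho_S$ be the law of the output of $A$ on a uniformly random ordered $k$-tuple drawn without replacement from $S$. Peel $S_0$ for $M$ steps with this rule.

For each $T\in\{1,2,4,\dots,M\}$, let $(\pi_T,B_T)$ be the output (2) of the first $T$ steps, at level $\delta_T=\frac\delta3(T/M)^2$. Let $\gamma_T$ be the predictor obtained by merging
$$\mu_T=\lambda\pi_T+(1-\lambda)\rho_{S_0}.$$
Put $D_T=\ell(\gamma_T,\cdot)-\ell(\pi_T,\cdot)$. Let $U_T$ be the average of $D_T+\kappa D_T^2$ over the reserve, and set
$$B_T'=B_T+U_T+\frac{\log(1/\delta_T)}{\kappa q}.$$
The procedure outputs the pair $(\gamma_T,B'_T)$ with the smallest $B_T'$.

We have $\tilde R(\gamma_T)=\tilde R(\pi_T)+P[D_T]$. Apply Theorem 2 to the first term. Apply Lemma 3 and (3) to the second, conditionally on everything but the reserve. This gives
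$$\mathbb P\big(\tilde R(\gamma_T)>B_T'\big)\le2\delta_T,\qquad\mathbb E\big(\tilde R(\gamma_T)-B'_T\big)_+\le\frac{2\delta_T}T+\frac{\delta_T}{\kappa q}.$$
Since $\sum_T2\delta_T\le8\delta/9$, the procedure is self-certifying. Summing the second bound over $T$ gives
$$\mathcal V(P)\le\mathbb E\min_TB'_T+C/M.\tag{4}$$

**Step 2: accuracy of leave-one-out.** Let $v(z)=\mathrm{Var}_{\rho_{S_0}}\ell(\cdot,z)$ and $V=\mathbb E\,P[v]$. For fixed $z$, the variable $Y_t=\ell(\rho_{s_t},z)$ is a U-statistic of order $k$. By the variance formula of Hoeffding (1948), there are numbers $a_j\ge0$, independent of $t$, such that
$$\mathrm{Var}\,Y_t=\sum_{j=1}^k a_j\binom tj^{-1}\qquad(t\ge k).$$
In particular, $\mathrm{Var}\,Y_t$ is non-increasing and convex in $t$.

Moreover, $Y_t$ is the conditional mean of $Y_{t-1}$ given the unordered sample $s_t$. Hence $\mathbb E(Y_{t-1}-Y_t)^2=\mathrm{Var}\,Y_{t-1}-\mathrm{Var}\,Y_t$. For $k<t\le k+3q$, convexity and the law of total variance give
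$$(t-k)\,\mathbb E(Y_{t-1}-Y_t)^2\le\mathrm{Var}\,Y_k-\mathrm{Var}\,Y_t\le\mathrm{Var}\,\ell(A(s_k),z)-\mathrm{Var}\,Y_{k+3q}=\mathbb E\,v(z).$$
Integrating over $z$ yields $\beta_t^2\le V/(t-k)$.

Let $d$ be the accuracy parameter of Section 4.2 for our $M$ steps. The sizes $t$ that enter it satisfy $t-1-k\ge2q$ and $t\ge n/4$. By Lemma 2,
$$d\le C\big(n^{-1/2}+\sqrt{V/m}\big).\tag{5}$$

**Step 3: a good number of steps.** Let $T_0$ be the largest power of two with $T_0\le M$ and $T_0d\le1$. It exists because $d\le1$. Put $K=M/T_0$, so that $1\le K\le1+2Md$.

Let $T^*$ be the largest power of two $T\le T_0$ for which $\mathcal E_T$ holds. It exists because $\mathcal E_1$ always holds. This variable is used only in the analysis, and it is independent of the reserve. We claim that
$$\mathbb P(T^*=2^{-i}T_0)\le24\cdot4^{-i}\qquad(i\ge0).\tag{6}$$
This is trivial for $i=0$. For $i\ge1$, the event $\{T^*=T\}$ implies that $\mathcal E_{2T}$ fails, and Theorem 3(3) applies.

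For $T=2^{-i}T_0$ we have $1+\log(1/\delta_T)\le C(\Lambda+\log K+i)$. Since $T^*\le q$, Theorem 3(1) and (6) give
$$\mathbb E\Big[B_{T^*}-\tilde R(\pi_{T^*})+\frac{\log(1/\delta_{T^*})}{\kappa q}\Big]\le C\sum_{i\ge0}4^{-i}\,\frac{2^i}{T_0}(\Lambda+\log K+i)\le\frac{CK}M(\Lambda+\log K).\tag{7}$$

Next, $L(s_t)$ is an average of copies of $\tilde R(A(s_k))$. So it has mean $\varepsilon$, and $\|(L(s_t)-\varepsilon)_+\|_2\le\sigma$ by convexity. On $\{T^*=T\}$,
$$\tilde R(\pi_T)-\varepsilon\le\frac2T\sum_{j\le T}\mathbf 1_{\mathcal E_j}(L_j-\varepsilon)_+ .$$
By Theorem 3(2), the right side has $L^2$ norm at most $2\sqrt e\,\sigma$. Cauchy–Schwarz and (6) now give
$$\mathbb E\tilde R(\pi_{T^*})-\varepsilon\le2\sqrt e\,\sigma\sum_{i\ge0}\sqrt{24}\;2^{-i}\le33\,\sigma.\tag{8}$$
We fix $\lambda=1/33$.

**Step 4: the gain from curvature.** Fix $T$ and $z$, and write $u=\ell(\rho_{S_0},z)-\ell(\pi_T,z)$. By the law of total variance,
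$$\mathrm{Var}_{\mu_T}\ell(\cdot,z)\ge(1-\lambda)v+\lambda(1-\lambda)u^2\ge\tfrac12(v+\lambda u^2).$$
Put $g=\frac c2(v+\lambda u^2)$, which lies in $[0,1/2]$. Assumption 1 gives $-1\le D_T\le(1-\lambda)u-g$. The map $x\mapsto x+\kappa x^2$ is increasing on $[-1,\infty)$, so
$$D_T+\kappa D_T^2\le(1-\lambda)u-g+2\kappa u^2+2\kappa g^2\le(1-\lambda)u-\frac c4v.$$
The last step uses $2\kappa g^2\le g/2$ and $2\kappa=c\lambda/4$.

Since $T^*$ is independent of the reserve, we deduce with (8) that
$$\mathbb E\big[\tilde R(\pi_{T^*})+U_{T^*}\big]\le\lambda\,\mathbb E\tilde R(\pi_{T^*})+(1-\lambda)\varepsilon-\frac c4V\le\varepsilon+\sigma-\frac c4V.\tag{9}$$

**Step 5: conclusion.** Let $x=M\sqrt{V/m}$. By (5) and $M\le\sqrt n$, we have $K\le C(1+x)$. Combining (4), (7) and (9),
$$\mathcal V(P)\le\varepsilon+\sigma-\frac c4V+\frac CM\big(\Lambda+\Lambda x+x^{3/2}\big).$$
Note that $x^2/M\le V$. For any $\theta>0$, Young's inequality gives
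$$\frac{\Lambda x}M\le\theta V+\frac{\Lambda^2}{\theta m},\qquad\frac{x^{3/2}}M\le\frac{\theta x^2+\theta^{-3}}M\le\theta V+\frac{\theta^{-3}}M .$$
Choose $\theta$ small enough, depending only on $c$, that the terms in $V$ have a non-positive sum. The theorem follows, because $1/M\le16/m+2/\sqrt n$. ∎

### A.3 Proof of Proposition 1

Let $J$ be the largest integer with $2^{J+2}m\le n$. Put $q_j=2^{J-j}m$ for $0\le j\le J$, so that $n/8<q_0\le n/4$. Let $f_j$ be the output of $A$ on the first $n-2q_j$ points, and let block $j$ consist of the next $q_j$ points. These blocks are disjoint and consecutive.

Set $\gamma_0=f_0$. For $j\ge1$, let $\gamma_j$ be obtained by merging the equal mixture of $\gamma_{j-1}$ and $f_j$. Put $D_j=\ell(\gamma_j,\cdot)-\ell(\gamma_{j-1},\cdot)$ and $\kappa_j=2^{j-J}c/4$. Let $U_j$ be the average of $D_j+\kappa_jD_j^2$ over block $j$. Let $B^0$ be Hoeffding's test bound for $\gamma_0$ on block $0$, at level $\delta/2$. The output is $\gamma_J$, with certificate
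$$B=B^0+\sum_{j=1}^JU_j+\frac{4\log(2/\delta)}{cm}.$$

Each $D_j$ depends only on the points before block $j$, and $\kappa_jq_j=cm/4$. Applying Lemma 3 block by block gives
$$\mathbb E\exp\Big(\frac{cm}4\sum_{j=1}^J(P[D_j]-U_j)\Big)\le1.$$
By (3), the certificate is valid, and $\mathbb E(\tilde R(\gamma_J)-B)_+\le C(1/m+1/\sqrt n)$.

To bound $\mathbb EB$, we omit the argument $z$ and put
$$u_j=\ell(f_j)-\ell(\gamma_{j-1}),\qquad G_j=\tfrac12\ell(\gamma_{j-1})+\tfrac12\ell(f_j)-\ell(\gamma_j).$$
Assumption 1 gives $cu_j^2/4\le G_j\le1$. Since $D_j=u_j/2-G_j$, it follows that $D_j^2\le4G_j/c$. Therefore
$$\ell(\gamma_0)+\sum_{j=1}^J(D_j+\kappa_jD_j^2)\le\ell(\gamma_J)+\sum_{j=1}^J2^{j-J}G_j=2^{-J}\ell(f_0)+\sum_{j=1}^J2^{j-J-1}\ell(f_j).$$
The right side is a convex combination in which $f_j$ has weight at most $m/q_j$. The mean risk of $f_j$ is at most $\varepsilon_n+2\tau q_j$. Hence
$$\mathbb EB\le\varepsilon_n+2\tau m(J+1)+C\big(\Lambda/m+\sqrt{\Lambda/n}\big),$$
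and $J+1\le\log_2n$. ∎

### A.4 Proof of Theorem 5

We use the following consequence of Cauchy–Schwarz twice. Suppose that the likelihood ratio of $\mathbb Q_1$ with respect to $\mathbb Q_0$ has second moment at most $\delta^{-1/2}$ under $\mathbb Q_0$. Then, for every event $F$,
$$\mathbb Q_0(F)\le\delta\quad\Longrightarrow\quad\mathbb Q_1(F)\le\delta^{1/4}\le\tfrac12.\tag{10}$$
The event may also depend on independent randomisation.

**Step 1: the tasks.** We take labels $y\in\{\pm1\}$, read as $(1+y)/2$ for the squared loss. Let $v_*>0$ be a small absolute constant, fixed in Step 4. Put $k=n-m$ and
$$b^2=\frac1{4m},\qquad w=\min\Big\{\frac12\log\frac1\delta,\;4v_*m\Big\},\qquad v_t=b^2w\,(1+b^2)^{t-n}.$$
The input space is $\{\pm1\}^N$. All limits below are taken as $N\to\infty$, with $n$, $m$ and $\delta$ fixed.

For $\omega\in\{0,1\}^N$, define $P_\omega$ as follows. The label $y$ is uniform. The signs $\xi_1,\dots,\xi_N$ are independent of each other and of $y$, with means $b\omega_j$. The input is given by $x_j=y\xi_j$. Under $P_0$, the label is independent of the input.

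Draw the $\omega_j$ independently with $\mathbb P(\omega_j=1)=p$, where $Np^2=w(1+b^2)^{-n}$. Then draw the sample from $P_\omega$. We call the resulting law the *mixture*.

**Step 2: the sample resembles noise.** Let $\xi_{ij}=y_ix_{ij}$ and $E_{t,j}=\prod_{i\le t}(1+b\xi_{ij})$. For $t\le n$ we have $0<E_{t,j}\le2^n$. Under $P_0$, these variables are independent over $j$, with mean $1$ and second moment $(1+b^2)^t$.

The likelihood ratio of the sample under the mixture, with respect to $P_0^{\otimes n}$, is $\prod_j(1-p+pE_{n,j})$. Its second moment is
$$\big(1+p^2((1+b^2)^n-1)\big)^N\le e^w\le\delta^{-1/2}.\tag{11}$$

**Step 3: learning is possible.** Given $s_t$, the $\omega_j$ are independent, with means
$$a_j=\frac{pE_{t,j}}{1-p+pE_{t,j}}=(1+o(1))\,pE_{t,j}.$$
The $o(1)$ is uniform over $j$ and over samples, and $\max_ja_j\to0$ uniformly. We claim that, in probability under the mixture,
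$$b^2\sum_ja_j^2\to v_t,\qquad b^2\sum_ja_j\omega_j\to v_t.\tag{12}$$

For the first limit, the $E_{t,j}^2$ are i.i.d. and bounded, with mean $(1+b^2)^t+O(p)$, so Chebyshev's inequality applies. For the second, note that $\mathbb E[E_{t,j}\mid\omega_j=1]=(1+b^2)^t$. Hence $b^2p\sum_jE_{t,j}\omega_j$ has mean $v_t$ and variance at most $4^nNp^3$, which tends to zero.

Given $s_t$, a new point has a uniform label and independent signs $\xi_j$ with means $ba_j$. Under this *predictive law*, the conditional mean of $y$ given $x$ is $\tanh h(x)$, where
$$h(x)=\sum_jx_j\,\mathrm{artanh}(ba_j).$$
The Bayes predictor is therefore $\mathrm{sign}\,h$ for classification and $(1+\tanh h)/2$ for the squared loss.

Under the predictive law, and also under $P_\omega$, the variable $yh(x)=\sum_j\xi_j\,\mathrm{artanh}(ba_j)$ is a sum of independent terms that are uniformly $o(1)$. By (12), its mean and variance tend to $v_t$ in probability in both cases. The Berry–Esseen theorem then shows that, under either law, the risk of the Bayes predictor tends in probability to $r(v_t)$. Here, with $G$ standard normal,
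$$r(v)=\mathbb P(G>\sqrt v)\qquad\text{or}\qquad r(v)=\tfrac14\,\mathbb E\big(1-\tanh(v+\sqrt v\,G)\big)^2$$
for the classification error and the squared loss respectively. Risks are bounded, so the convergence also holds in $L^2$.

Let $A$ be the Bayes predictor based on $k$ points. We have shown that
$$\mathbb E_\omega\,\varepsilon^+(A,P_\omega)\to r(v_k).\tag{13}$$

**Step 4: certification is not.** Let $(\pi,B)$ be any self-certifying learner, and let $F=\{B<r(0)\}$. Under $P_0$, every posterior has risk at least $r(0)$, so $F$ has probability at most $\delta$. By (10) and (11), it has probability at most $1/2$ under the mixture.

Given the sample and the learner's randomisation, the mean of $\tilde R(\pi)$ is the risk of $\pi$ under the predictive law. This is at least the predictive risk of the Bayes predictor, which tends to $r(v_n)$ in $L^2$. Put $g(v)=r(0)-r(v)$, which is non-negative because constant predictors are available. Bound $\max\{B,\tilde R(\pi)\}$ below by $B$ outside $F$ and by $\tilde R(\pi)$ on $F$. This gives
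$$\mathbb E_\omega\,\mathcal V(P_\omega)\ge r(0)-\tfrac12g(v_n)-o(1),$$
uniformly over self-certifying learners. Together with (13), it yields
$$\Delta(n,m,\delta)\ge g(v_k)-\tfrac12g(v_n).$$

As $v\to0$, we have $g(v)\sim\sqrt{v/(2\pi)}$ for classification and $g(v)\sim v/4$ for the squared loss. Moreover,
$$v_n=\min\Big\{\frac{\log(1/\delta)}{8m},\,v_*\Big\},\qquad v_n\ge v_k\ge e^{-1/4}v_n\ge\tfrac34v_n .$$
For $v_*$ small enough, it follows that $g(v_k)-\frac12g(v_n)\ge\frac15g(v_n)$. This proves the bound for classification, and the part of the bound for the squared loss that involves $m$.

**Step 5: the term in $n$.** For the squared loss, take a single input and labels in $\{0,1\}$. Put
$$\theta=\min\Big\{\frac14,\sqrt{\frac{\log(1/\delta)}{12n}}\Big\}.$$
Let $P$ and $Q$ be the Bernoulli laws with means $1/4$ and $1/4+\theta$. The algorithm that always predicts $1/4$ has risk $3/16$ under $P$, and no posterior does better. Under $Q$, every posterior has risk at least $3/16+\theta/4$.

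The likelihood ratio of $P^{\otimes n}$ with respect to $Q^{\otimes n}$ has second moment at most $(1+16\theta^2/3)^n\le\delta^{-1/2}$. By (10), any valid certificate is at least $3/16+\theta/4$ with probability at least $1/2$ under $P$. Hence $\mathcal V(P)\ge3/16+\theta/8$, and $\Delta(n,m,\delta)\ge\theta/8$. Taking the larger of this bound and that of Step 4 completes the proof. ∎
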